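# Polynomial-Time Stabilizer Learning at Constant Fidelity: Full Recovery under Spread Noise and Constant-Factor Compression under Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Bell sampling finds the stabilizer group of a pure $n$-qubit state in polynomial time, whatever its stabilizer nullity $t$. Existing learners that tolerate arbitrary noise pay a factor exponential in $t$. We remove this factor in two settings, at any constant fidelity $\tau>0$.

First, suppose that the noise is *spread*: no low-dimensional space of syndromes carries nonzero-syndrome probability above order $\varepsilon/t$ per dimension. Under a condition that makes the target unique, Bell samples then yield in polynomial time a commuting group that contains every ideal stabilizer and is accurate to $\varepsilon$. For $t+\log n$ up to a small multiple of $\varepsilon n$, this covers global depolarizing noise of any constant strength below one. It also covers arbitrary single-qubit channels, including coherent ones, of infidelity $O(1/n)$ on nondegenerate codes of linear distance.

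Second, with no assumption on the noise, we find in polynomial time a stabilizer code with $O_\tau((t+1)/\varepsilon)$ logical qubits whose weight in the input is within $\varepsilon$ of the best code with $t$ logical qubits. Both running times scale as $n^{O(\log^3(2/\tau))}$. Standard hardness assumptions show that neither the spread condition nor the extra logical qubits can be dropped.

## I. Introduction

A pure state of stabilizer nullity $t$ is fixed by $n-t$ independent Pauli operators. Knowing them is the same as knowing a Clifford circuit that moves all of its magic onto $t$ qubits. Describing those qubits may take $2^t$ parameters, but the Clifford frame always has a short description. For noiseless states, Bell sampling learns the frame in polynomial time for every $t$ [2–4].

Noise changes this picture. Stabilizer bootstrapping [5] accepts any input with fidelity $\tau$ to a state of nullity $t$, and takes time $n^3(2^t/\tau)^{O(\log(1/\varepsilon))}$. For pure inputs, an improper learner with cost $\mathrm{poly}(n,2^t,1/\varepsilon)$ is also known [6]. These bounds are polynomial only for $t=O(\log n)$.

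Tang and Steckmann [1] asked for the stabilizer group alone, and showed that weak Pauli noise does not force an exponential cost. Their algorithm is polynomial for depolarizing strength $\lambda\lesssim\min\{0.159,\varepsilon n/4t\}$, and for general Pauli channels of total error at most about $\varepsilon/t$. Outside these ranges it costs $2^t$ or $4^t$. A later algorithm for depolarizing noise uses polynomially many copies and $2^t$ time [7].

Ref. [1] leaves open whether the threshold $0.159$ can be exceeded, and whether coherent errors can be handled. It also suggests that the cost of realistic noise should depend on its heaviest errors more than on its total strength. Purifying the input with many-copy operations [8] does not address coherent errors, since a coherently corrupted state is already pure.

We make progress on all three points. For any constant fidelity and a suitably identifiable target, we show that the bound of order $\varepsilon/t$ need only hold for the error probability *per dimension of syndrome space*. The errors need not be Pauli errors. When even this condition fails, we still obtain a compression to $O_\tau((t+1)/\varepsilon)$ qubits.

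The obstacle at low fidelity is that good Bell difference samples are a minority, so the bad ones fill the whole label space before a linear relation appears. Chen, De and Vijayaraghavan [9] overcame a similar obstacle, for a mixture of two uniform distributions on subspaces, by lifting samples to low-degree monomials. In our setting the bad samples are arbitrary, and the good ones are far from uniform. Over the reals this is list-decodable subspace recovery [11], where the known methods use anticoncentration and sums of squares.

Our main observation is that lifted samples define a test on $d$-tuples of labels. Every tuple of good labels passes it, and a dimension count limits how many other tuples can pass. The test therefore plays the role that pairwise commutation plays at $t=0$.

## II. Summary of Results

### A. Problem Setup

#### 1. Codes and syndromes

We label Hermitian Paulis $\sigma_x$ by $x\in\mathbb F_2^{2n}$. The symplectic form is $\langle\cdot,\cdot\rangle$, and $C(X)$ is the centralizer of a subspace $X$. A commuting group $H$ has *nullity* $n-\dim H$. Its joint eigenspaces are stabilizer codes with that many logical qubits.

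After a choice of signs, the eigenspace projectors $\Pi_y$ are indexed by *syndromes* $y\in H^*$. For a state $\rho$, write

$$\mu_H(y)=\operatorname{tr}(\Pi_y\rho),\qquad w_\rho(H)=\max_y\mu_H(y).$$

We call $w_\rho(H)$ the *weight* of $H$. Let $\mathrm{OPT}_t$ be the largest weight of a commuting group of nullity at most $t$. If $\rho$ has fidelity $\tau$ with a pure state of nullity at most $t$, then $\mathrm{OPT}_t\ge\tau$.

#### 2. Noise model

Fix a target group $S$, with signs chosen so that the ideal code has syndrome $0$. Put $\mu=\mu_S$, and let $\rho_0=\Pi_0\rho\Pi_0/\mu(0)$ be the input conditioned on no detected error.

**Definition II.1 (Spread noise).** A syndrome distribution $\mu$ is *$(g,R)$-spread* if

$$\mu(D\setminus\{0\})\le g\dim D$$

for every subspace $D\subseteq S^*$ with $\dim D\le R$.

The definition places no restriction on coherences between syndromes. Noise of total error probability $\lambda$ always has $g\le\lambda$. Independent single-qubit noise on a good nondegenerate code has $g$ of the order of the error rate *per qubit*.

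#### 3. Problem definition

We study two tasks, given copies of $\rho$.

- **Recovery.** Given $\mu(0)\ge\tau$, output a commuting $\tilde S\supseteq S$ with $w_{\rho_0}(\tilde S)\ge1-\varepsilon$.
- **Compression.** Given $\mathrm{OPT}_t\ge\tau$, output a code of small nullity and weight at least $\mathrm{OPT}_t-\varepsilon$.

For Pauli noise, recovery solves the main problem of Ref. [1] (Corollary VII.1).

### B. Main Results

#### 1. Algorithm

At least a $\tau^4$ fraction of Bell difference samples lie in $V=C(S)$. The algorithm has three parts.

1. A classical subroutine locates a planted subspace of dimension $r$ to within $r/10+O_\tau(t+1)$ dimensions, among arbitrary outliers.
2. Because $C(V)\subseteq V$, two calls to this subroutine halve the error of any estimate of $V$. Repeating leaves an error of $O_\tau(t+1)$ dimensions.
3. For compression, the span of a few syndromes finishes the task. For recovery, we maximize sample mass minus a price per dimension. Under spread noise, no direction outside $V$ is worth that price.

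#### 2. Informal results

In the following statements $\tau>0$ and the success probability are constants.

**Theorem II.2 (Recovery, informal).** *Let $R$ be a large multiple of $(t+\log n)/\varepsilon$, and suppose the noise is $(c/R,R)$-spread for a small constant $c$. Suppose also that $\rho$ commutes with $S$, or that nearly all of $\mu$ lies on polynomially many syndromes. Then recovery takes $\mathrm{poly}(n,1/\varepsilon)$ time and uses only Bell samples.*

**Theorem II.3 (Noise models, informal).** *If $t+\log n$ is at most a small multiple of $\varepsilon n$, recovery takes polynomial time under*

- *global depolarizing noise of any constant strength $\lambda<1$;*
- *arbitrary single-qubit channels of infidelity $O(1/n)$, when $S$ is a nondegenerate code of linear distance.*

**Theorem II.4 (Compression, informal).** *For every $\rho$ with $\mathrm{OPT}_t\ge\tau$, compression to $O((t+1)/\varepsilon)$ logical qubits takes $\mathrm{poly}(n,1/\varepsilon)$ time.*

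#### 3. Discussion

| Work | Noise, at constant fidelity | Output | Time in $t$ |
|---|---|---|---|
| [5] | arbitrary | state of nullity $t$ | exponential |
| [1] | depolarizing, $\lambda\lesssim\min\{0.159,\varepsilon n/4t\}$ | $\tilde S\supseteq S$ | polynomial |
| [1] | Pauli, total error $\lesssim\varepsilon/t$ | $\tilde S\supseteq S$ | polynomial |
| [1, 7] | stronger depolarizing or Pauli | $\tilde S\supseteq S$ | $2^t$ or $4^t$ |
| Theorem VI.1 | spread, with a uniqueness condition | $\tilde S\supseteq S$ | polynomial |
| Theorem V.2 | arbitrary | code of nullity $O((t+1)/\varepsilon)$ | polynomial |

Unlike agnostic tomography, we do not describe the state inside the code. Our exponents are large and unoptimized. Where the clean regime of Ref. [1] applies, its algorithm is much faster, and for weak depolarizing noise it permits larger $t$ than ours.

### C. Organization

Section III collects standard facts. Section IV gives the classical subroutine, Section V proves the compression theorem, and Section VI proves the recovery theorem. Section VII treats specific noise models. Section VIII gives the hardness statements.

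## III. Preliminaries

Logarithms are base two, $n\ge2$, and $\ell=\log(2/\tau)$.

### A. Distance Between Subspaces

Define

$$\operatorname{dist}(A,B)=\dim(A+B)-\dim(A\cap B)=2\dim\frac{A+B}{A}+\dim A-\dim B.\tag{1}$$

This is the least number of steps from $A$ to $B$, where a step adds or removes one dimension. It is therefore a metric. It is preserved by taking centralizers, and by taking preimages under a quotient map. Adding a fixed subspace to both arguments cannot increase it, and neither can intersecting both with one.

### B. Bell Sampling

A Bell sample measures all the operators $\sigma_x\otimes\sigma_x$ on two copies of $\rho$. It thus supplies a draw from $\mu_H*\mu_H$ for any commuting $H$.

The sum $b$ of two Bell samples is a *Bell difference sample*. Its law $Q$ satisfies $\mathbb E(-1)^{\langle b,x\rangle}=\operatorname{tr}(\rho\sigma_x)^4$ [1, 5]. Equivalently, the signs $(-1)^{\langle b,x\rangle}$ are distributed as the joint outcomes of the commuting observables $\sigma_x^{\otimes4}$ on $\rho^{\otimes4}$. Fourier inversion and $\sum_x\operatorname{tr}(\rho\sigma_x)^2\le2^n$ give

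$$Q(b)\le2^{-n},\qquad Q(C(X))=\mathbb E_{x\in X}\operatorname{tr}(\rho\sigma_x)^4\tag{2}$$

for every subspace $X$. For commuting $H$, the restriction of $\langle b,\cdot\rangle$ to $H$ has law $\mu_H^{*4}$, so

$$w_\rho(H)^4\le Q(C(H))\le w_\rho(H).\tag{3}$$

### C. Coverage

The following argument is standard in pure-state learning [3].

**Lemma III.1.** *Let $P$ be a distribution on a binary vector space, and let $\dim((V+A)/A)\le r$. Let $U$ be spanned by $A$ and $M\ge8r/\eta$ samples from $P$. Then $P(V\setminus U)\le\eta$, except with probability $e^{-r}$.*

*Proof.* While the uncovered mass exceeds $\eta$, each sample enlarges the intersection of the span with $V$ with probability at least $\eta$. This can happen at most $r$ times. The failure probability is at most $\Pr[\mathrm{Bin}(M,\eta)\le r]\le e^{-r}$, by the Chernoff bound. ∎

## IV. Locating a Planted Subspace

This section is classical. A distribution $P$ on $\mathbb F_2^N$ is *$(\beta,h)$-planted on $V$* if $P\ge\beta\pi$ pointwise, for a distribution $\pi$ on the subspace $V$ with $\pi\le2^h/|V|$.

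We regard each sample as being *good*, meaning drawn from $\pi$, with probability $\beta$. The other samples are unrestricted. Being $(\beta,h)$-planted is preserved by quotient maps. In this section only, $\ell=\log(2/\beta)$.

**Theorem IV.1.** *Let $P$ be $(\beta,h)$-planted on $V$. Given $\beta$, $h$, an integer $r\ge\dim V$ and samples from $P$, Algorithm 1 runs in time $(N+r+h+2)^{O(\ell)}2^{O(\ell^2)}$. With probability at least $2^{-O(\ell^3)}$, its output $B$ satisfies*

$$\operatorname{dist}(B,V)\le\frac r{10}+O\!\left(\frac{h+\ell}{\beta}\right).$$

Set $\theta=0.998$. Since $101/102<\theta^2$, we can fix an integer $d=\Theta(\ell)$ such that

$$\frac{17(d+1)}{\beta}\left(\frac{101}{102}\right)^d\le\frac{\theta^{2d}}4.\tag{4}$$

### A. Smoothing the Good Samples

**Lemma IV.2.** *Let $A$ be the span of $M_1=O((h+d)/\beta)$ samples, with a sufficiently large constant. With probability at least $3/4$, there is a subspace $V_0\subseteq V$ of codimension at most $h+1$ with the following properties:*

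- *$P\bmod A$ is $(\beta/2,h+1)$-planted on $V'=(V_0+A)/A$;*
- *its good distribution is within total variation distance $2^{-d-1}$ of uniform on $V'$.*

*Proof idea.* A linear functional survives the quotient only if it vanishes on every sample. This removes almost all Fourier mass, except on functionals that are nearly always zero. Those form a small subspace.

*Proof.* Put $\eta=2^{-d-1}$, and choose $m_0=O(h+d)$ with $8\cdot2^h(7/8)^{m_0}\le\eta^2$. Take $M_1=\lceil8m_0/\beta\rceil$. With probability at least $7/8$, there are at least $m_0$ good samples. Let $A_0$ be the span of the first $m_0$ of them.

For $f\in V^*$, write $\hat\pi(f)=\mathbb E_\pi(-1)^{f(x)}$. Parseval's identity gives $\sum_f\hat\pi(f)^2\le2^h$. The functional $f$ vanishes on $A_0$ with probability $((1+\hat\pi(f))/2)^{m_0}$. By Markov's inequality, with probability at least $7/8$,

$$\sum_{f:\ f|_{A_0}=0,\ \hat\pi(f)\le3/4}\hat\pi(f)^2\le\eta^2.\tag{5}$$

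Let $\Lambda$ consist of the $f$ that vanish on $A_0$ and have $\hat\pi(f)>3/4$. If $f,f'\in\Lambda$, a union bound gives $\hat\pi(f+f')>1/2>\eta$. By Eq. (5), $f+f'\in\Lambda$. Thus $\Lambda$ is a subspace, and Parseval's identity gives $\dim\Lambda\le h+1$.

Let $V_0\supseteq A_0$ be the common kernel of $\Lambda$. Then $\pi(V_0)=\mathbb E_{f\in\Lambda}\hat\pi(f)>3/4$. Conditioning $\pi$ on $V_0$ therefore gives the stated planting parameters.

The characters of $V_0/A_0$ are the cosets $f+\Lambda$ with $f|_{A_0}=0$. The conditioned distribution has Fourier coefficients

$$\pi(V_0)^{-1}\,\mathbb E_{f'\in\Lambda}\hat\pi(f+f').$$

By Eq. (5) and convexity, the squares of the nontrivial coefficients sum to at most $16\eta^2/9$. Its distance from uniform is therefore at most $\eta$. Passing from $A_0$ to $A$ cannot increase this distance. ∎

### B. The Cube Test

We now work modulo $A$, in any coordinates. Let $\varphi(x)=(\prod_{j\in J}x_j)_{|J|\le d}$ list the multilinear monomials of degree at most $d$.

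**Lemma IV.3.** *Assume the conclusion of Lemma IV.2, and let $\hat k\ge\dim V'$. Let $\mathcal L$ be the span of $\varphi(x)$ over*

$$M_2=\left\lceil\frac{16(d+1)}\beta\binom{\hat k+d}{d}\right\rceil$$

*samples. With probability at least $3/4$, $\varphi(V')\subseteq\mathcal L$.*

*Proof.* By duality, it suffices that no nonzero function of degree at most $d$ on $V'$ vanishes on all the good samples. These functions form a space of dimension $N_d\le\binom{\hat k+d}d$.

Suppose that those vanishing on the good samples seen so far form a subspace of dimension $j\ge1$. Let $Z$ be the union of their supports. We claim that

$$|Z|/|V'|\ge\max\{2^{-d},\,j/N_d\}.$$

The first bound is the minimum distance of the Reed–Muller code. For the second (cf. [12]), choose $N_d$ points on which evaluation is injective. Every translate of this set has the same property, so it contains at least $j$ points of $Z$. Averaging over translates proves the bound.

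A good sample lands in $Z$ with at least half this probability, and then $j$ decreases. The expected number of samples needed to reach $j=0$ is at most

$$\frac4\beta\sum_{j=1}^{N_d}\min\{2^d,N_d/j\}\le\frac{4(d+1)N_d}\beta.$$

Markov's inequality finishes the proof. ∎

For a tuple $y_1,\dots,y_d$, define

$$\omega(y_1,\dots,y_d)=\sum_{a\in\mathbb F_2^d}\varphi\Big(\sum_i a_iy_i\Big).$$

Expand a coordinate of this sum. A term survives modulo two only if it involves every $a_i$. Hence the coordinates of degree below $d$ vanish, and those of degree $d$ are the $d\times d$ minors of $(y_1,\dots,y_d)$. In other words, $\omega=y_1\wedge\dots\wedge y_d$.

For a subspace $W$, a tuple *passes the test $T_W$* if its entries are linearly independent modulo $W$ and $\omega(y_1,\dots,y_d)\in\mathcal L$. The test is symmetric in its arguments. When $\varphi(V')\subseteq\mathcal L$, every tuple from $V'$ meets the second requirement.

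**Lemma IV.4.** *Let $P'$ be any distribution, and let $W$ be the span of $m-d$ samples from it. Averaged over $W$, a tuple of $d$ further samples passes $T_W$ with probability at most $\dim\mathcal L/\binom md$.*

*Proof.* Draw $m$ samples. Call a $d$-subset *passing* if it passes the test defined by the span of the remaining samples.

Each member of a passing subset lies outside the span of the other $m-1$ samples. The samples with this property are jointly linearly independent, so the wedges of their $d$-subsets are linearly independent too. At most $\dim\mathcal L$ subsets can therefore pass. The claim follows by symmetry. ∎

### C. Filtering

A test that prefers good tuples can be turned into a filter that prefers good samples. The proof is a hybrid argument. Put $\zeta=(1-\theta)\theta^{2d}/4$.

**Lemma IV.5.** *Let $P'$ be $(\beta',h')$-planted on $V'$, with good distribution $\pi'$. Suppose a symmetric test accepts $\pi'^{\otimes d}$ with probability greater than $1/2$, and accepts $P'^{\otimes d}$ with probability at most $\theta^{2d}/2$.*

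*Draw $z\sim P'^{\otimes(d-1)}$, and let $G_z=\{y:(z,y)\text{ passes}\}$. With probability at least $\beta'^d\zeta$, we have $P'(G_z)\ge\beta'\zeta$, and $P'$ conditioned on $G_z$ is $(\beta'/\theta,\ h'+\log(1/\zeta))$-planted on $V'$.*

*Proof.* Let $p_j$ be the acceptance probability with $j$ entries from $P'$ and $d-j$ from $\pi'$. Take the least $j$ with $p_j\le\theta^{2j}/2$. Then $j\ge1$, $p_{j-1}>\theta^{2d}/2$, and $p_j\le\theta^2p_{j-1}$.

Suppose first that $z$ has $j-1$ entries from $P'$ and $d-j$ from $\pi'$. Then

$$\mathbb E_z\big[\pi'(G_z)-P'(G_z)/\theta\big]=p_{j-1}-p_j/\theta\ge2\zeta.$$

The bracket is at most one, so it is at least $\zeta$ with probability at least $\zeta$. Since $P'\ge\beta'\pi'$, the same event has probability at least $\beta'^d\zeta$ under the actual law of $z$.

On this event, $\pi'(G_z)\ge\zeta$ and $\pi'(G_z)/P'(G_z)\ge1/\theta$. Conditioning both distributions on $G_z$ gives the claims. ∎

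### D. The Algorithm

Each round either finds $V'$ approximately or raises the good fraction by a constant factor. This alternative is modeled on stabilizer bootstrapping [5], although our filter acts only on classical samples.

> **Algorithm 1: Locate**
>
> 1. If $r\le100d$, return $\{0\}$.
> 2. Draw $A$ as in Lemma IV.2, and work modulo $A$. Let $P_0=P\bmod A$.
> 3. Set $u=\lceil r/100\rceil$. Choose $\hat k$ uniformly from $\{u,2u,\dots,100u\}$, and set $m=\hat k+2u$.
> 4. Build $\mathcal L$ as in Lemma IV.3.
> 5. For $i=0,\dots,I$, where $I=\lfloor\log(2/\beta)/\log(1/\theta)\rfloor$:
>    - Let $W$ be the span of $m-d$ samples from $P_i$.
>    - With probability $1/2$, return the preimage of $W$.
>    - Otherwise draw $d-1$ samples $z$ from $P_i$. Let $P_{i+1}$ be $P_i$ conditioned on $(z,y)$ passing $T_W$.
>
> Sample from $P_i$ by rejection. Return $\{0\}$ if a round needs more than $2m(2/\beta\zeta)^I$ draws, or if the loop ends.

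*Proof of Theorem IV.1.* Since $d,I=O(\ell)$ and $\zeta=2^{-O(\ell)}$, the running time is as stated. The case $r\le100d$ is immediate, so assume $u\ge d$.

*Preparation.* With constant probability, the conclusions of Lemmas IV.2 and IV.3 hold and $k\le\hat k\le k+u$, where $k=\dim V'$. Condition on this. We have

$$\binom{\hat k+d}d\Big/\binom md\le\left(\frac{\hat k+u}{\hat k+2u}\right)^d\le\left(\frac{101}{102}\right)^d.$$

Eq. (4) then gives $\dim\mathcal L/\binom md\le\theta^{2d}/4$.

*One round.* Suppose $P_i$ is $(\beta_i,h_i)$-planted on $V'$, where

$$\beta_i=\theta^{-i}\beta/2,\qquad h_i=h+1+i\log(1/\zeta).$$

By Lemma IV.4 and Markov's inequality, with probability at least $1/2$ the test $T_W$ accepts $P_i^{\otimes d}$ with probability at most $\theta^{2d}/2$. Fix such a $W$, and put $e=\dim((V'+W)/W)$.

If $e<h_i+d+2$, then Eq. (1) and $\dim W\le k+3u$ give

$$\operatorname{dist}(W,V')\le2(h_i+d+2)+3u.\tag{6}$$

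The algorithm returns this subspace with probability $1/2$.

Otherwise, $d$ good samples are dependent modulo $W$ with probability at most

$$\sum_{j<d}2^{h_i+j-e}\le\frac14.$$

They therefore pass $T_W$ with probability at least $3/4$. The algorithm continues with probability $1/2$. By Lemma IV.5, $P_{i+1}$ is then $(\beta_{i+1},h_{i+1})$-planted with probability at least $(\beta/2)^d\zeta$.

*Conclusion.* The second case is impossible at $i=I$, since $\beta_{I+1}>1$. Along a successful branch, each filter accepts with probability at least $\beta\zeta/2$. The draw limit is then respected with probability at least $1/2$ per round, independently of the accepted values.

Each of the $O(\ell)$ rounds thus proceeds as required with probability $2^{-O(\ell^2)}$. Finally, $\operatorname{dist}(V_0+A,V)\le M_1+h+1$. Combine this with Eq. (6), using $h_i\le h+O(\ell^2)$ and $\ell^2=O(1/\beta)$. ∎

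## V. Compression under Arbitrary Noise

### A. Halving the Distance

A single call to Algorithm 1 leaves an error proportional to $n$. The symplectic structure removes this dependence.

**Proposition V.1.** *There is an algorithm that uses Bell difference samples, runs in time $n^{O(\ell)}$, and outputs a subspace $A$ with the following property. For each commuting $S$ of nullity at most $t$ and weight at least $\tau$,*

$$\operatorname{dist}(A,C(S))\le r_0=O\big((t+\ell)/\tau^4\big)$$

*with probability at least $n^{-O(\ell^3)}$.*

*Proof idea.* If $A$ is close to $V=C(S)$, then $V$ is small modulo $A$, so we can locate $V+A$ accurately. Its centralizer is a large subspace of $V$. Modulo that subspace $V$ is again small, and now we locate $V$ itself.

*Proof.* If $\tau<1/n$, the distance bound is trivial, so assume otherwise. By Eqs. (2) and (3), $Q$ is $(\tau^4,t+4\ell)$-planted on $V$, as is each of its quotients. Let $\kappa=O((t+\ell)/\tau^4)$ bound the additive term in Theorem IV.1, with $\kappa\ge t+1$.

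We maintain $\operatorname{dist}(A,V)\le r$. Initially $A=\{0\}$ and $r$ is the least power of two above $2n$. While $r\ge10\kappa$, perform the following two calls.

First, run Algorithm 1 on $Q\bmod A$ with dimension bound $r$, and let $B_1$ be the preimage of the output. On success,

$$\operatorname{dist}(B_1,V+A)\le e_1:=r/10+\kappa.$$

Set $A_1=C(B_1)$ and $X=C(V+A)$. Then $\operatorname{dist}(A_1,X)\le e_1$. Moreover, $X\subseteq S\subseteq V$ and $\dim(V/X)\le2t+r$. Hence

$$\operatorname{dist}(A_1,V)\le2t+r+e_1\le2r,\qquad\operatorname{dist}(V+A_1,V)\le e_1.$$

Second, run Algorithm 1 on $Q\bmod A_1$ with dimension bound $2r$. On success, the preimage $B_2$ of the output satisfies

$$\operatorname{dist}(B_2,V)\le(r/5+\kappa)+e_1\le r/2.$$

Replace $(A,r)$ by $(B_2,r/2)$. There are $O(\log n)$ calls, each successful with conditional probability $2^{-O(\ell^3)}$. Take $r_0=10\kappa$. ∎

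### B. From a Nearby Subspace to a Code

**Theorem V.2.** *Let $\rho$ be any $n$-qubit state with $\mathrm{OPT}_t\ge\tau$. Given $t,\tau$ and $\varepsilon,\delta\in(0,1]$, one can find, with probability at least $1-\delta$, a stabilizer code with*

$$O\!\left(\frac{t+\ell}{\tau^5\varepsilon}\right)$$

*logical qubits whose projector satisfies $\operatorname{tr}(\tilde\Pi\rho)\ge\mathrm{OPT}_t-\varepsilon$. The time and copy cost is $n^{O(\ell^3)}\mathrm{poly}(1/\varepsilon,\log(2/\delta))$. Candidates are computed from Bell samples alone. Single-copy stabilizer measurements select among them and fix the signs.*

*Proof.* If $\tau<1/n$, output the whole space. Otherwise let $S$ be optimal, and suppose Proposition V.1 succeeds. The group $H=A\cap C(A)$ is commuting. Since $S=V\cap C(V)$, we have $\operatorname{dist}(H,S)\le2r_0$.

The heaviest eigenspace of $S$ lies in an eigenspace of $H\cap S$. The latter corresponds to a coset $F$ of the annihilator $D\subseteq H^*$ of $H\cap S$. Thus $\dim D\le2r_0$ and $\mu_H(F)\ge\mathrm{OPT}_t$.

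Let $D'$ be the span of $\lceil32r_0/(\tau\varepsilon)\rceil$ draws from $\mu_H*\mu_H$. By Lemma III.1, $(\mu_H*\mu_H)(D\setminus D')\le\tau\varepsilon/2$ with probability at least $1/2$. Two syndromes in $F$ that lie in different cosets of $D'$ have their sum in $D\setminus D'$. Summing over the cosets $G$ of $D'$ gives

$$\sum_G\mu_H(F\cap G)^2\ge\mu_H(F)^2-\tau\varepsilon/2.$$

Dividing by $\mu_H(F)\ge\tau$ shows that some coset has mass at least $\mu_H(F)-\varepsilon/2$. The subgroup of $H$ annihilated by $D'$ therefore has weight at least $\mathrm{OPT}_t-\varepsilon/2$. Its nullity is at most $t+2r_0+\dim D'$.

Repeat $n^{O(\ell^3)}\log(2/\delta)$ times, and discard candidates that exceed the resulting nullity bound. For each remaining candidate, measure its generators on fresh copies and estimate every syndrome probability to within $\varepsilon/4$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(\varepsilon^{-2}\log(2/\delta'))$ copies suffice for failure probability $\delta'$. Take a union bound over candidates, and return the eigenspace with the largest estimate. ∎

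## VI. Recovery under Spread Noise

**Theorem VI.1.** *There is a universal constant $C_0$ such that the following holds. Let $S$ be commuting, with nullity at most $t$ and $\mu(0)\ge\tau$. Let $0<\varepsilon\le1/4$, $\delta\in(0,1)$ and $s\ge t+\log(2/\tau\delta)$. Set*

$$R=\left\lceil\frac{C_0s}{\varepsilon\tau^{10}}\right\rceil,\qquad g=\frac{\tau^4}{64R}.$$

*Assume:*

1. *(Spread) $\mu$ is $(g,R)$-spread.*
2. *(Uniqueness) Either $\rho$ commutes with $S$, or some set of at most $2^s$ syndromes has $\mu$-mass at least $1-\tau^4/128$.*

*Given $t,\tau,\varepsilon,\delta,s$ and Bell samples of $\rho$, an algorithm running in time $n^{O(\ell^3)}\mathrm{poly}(R)$ outputs, with probability at least $1-\delta$, a commuting group $\tilde S$ with*

$$S\subseteq\tilde S,\qquad w_{\rho_0}(\tilde S)\ge1-\varepsilon.$$

Some uniqueness condition is needed, because an equal mixture of two unrelated code states does not single out either one. The first alternative always holds for Pauli noise. The second accommodates coherent errors.

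Throughout this section, $V=C(S)$ and $\beta=\tau^4$, so that $Q(V)\ge\beta$.

### A. Two Consequences of Spread

**Lemma VI.2.** *Let $\mu$ be $(g,R)$-spread, and let $X$ be a subspace of labels.*

*(a) If $j=\dim(X/(X\cap V))\le R-1$, then $Q(X\setminus V)\le8gj$.*

*(b) If $Q(X\cap V)>Q(V)/2+g$, then $S\subseteq X$.*

*Proof.* (a) Assume $j\ge1$. The syndromes of labels in $X$ form a space $D$ of dimension $j$, and $Q(X\setminus V)\le\mu^{*4}(D\setminus\{0\})$.

If four syndromes sum to a nonzero element of $D$, one of them is nonzero. It lies in the span of $D$ and the sum of the other three. Conditioned on those three, this has probability at most $g(j+1)\le2gj$. A union bound gives the claim.

(b) Suppose $S\not\subseteq X$. Then some $z\notin V$ commutes with $X\cap V$. By Eq. (2),

$$Q(X\cap V)\le Q\big(C(S+\langle z\rangle)\big)=\tfrac12Q(V)+\tfrac12\,\mathbb E_{x\in S}\operatorname{tr}(\rho\sigma_{z+x})^4.$$

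Let $v\ne0$ be the syndrome of $z$, and put $a_y=\operatorname{tr}(\rho\,\Pi_{y+v}\sigma_z\Pi_y)$. Then

$$|\operatorname{tr}(\rho\sigma_{z+x})|=\Big|\sum_y(-1)^{y(x)}a_y\Big|.$$

Cauchy–Schwarz gives $|a_y|^2\le\mu(y)\mu(y+v)$. Every nonzero syndrome has probability at most $g$. By Parseval's identity,

$$\mathbb E_{x\in S}\operatorname{tr}(\rho\sigma_{z+x})^4\le\sum_y|a_y|^2\le\sum_y\mu(y)\mu(y+v)\le2g.\qquad∎$$

Part (b) replaces the invariance of $Q$ under translation by $S$. That invariance is central to Ref. [1], and coherent errors destroy it.

### B. Proof of Theorem VI.1

*Proof idea.* Section V confines the problem to a window of $O(R)$ dimensions around $V$. Inside the window we charge a price $c$ per dimension. Noise earns less than this price, so the optimum lies in $V$. Any subspace of $V$ with substantial mass has codimension $O(t+\ell)$, so little good mass is lost.

*Step 1: a nearby group.* Generate the candidates of Theorem V.2 with accuracy $\tau$. They have nullity $O(s/\tau^6)$, and one has weight at least $\tau/2$. Estimate each $Q(C(H))$ to within $\beta/64$, and keep the candidate $H$ with the largest estimate. Allow failure probability $\delta/2$ for this step.

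By Eq. (3), $Q(C(H))\ge\beta/32$. Hence some eigenspace $\Pi'$ of $H$ has $\operatorname{tr}(\Pi'\rho)\ge\beta/32$.

Put $j=\dim(H/(H\cap V))$. The projector $\Pi'$ is an average of signed elements of $H$, and $\Pi_y\sigma_x\Pi_y=0$ for $x\notin V$. Therefore

$$\|\Pi_y\Pi'\Pi_y\|\le2^{-j}\quad\text{for every }y\in S^*.$$

If $\rho$ commutes with $S$, this gives $2^{-j}\ge\beta/32$.

In the other case, let $\Pi_T$ be the sum of the at most $2^s$ projectors in the uniqueness condition. The triangle inequality for $\|\Pi'\sqrt\rho\|_2$ gives

$$\sqrt{\beta/32}\le\|\Pi'\Pi_T\|+\sqrt{\beta/128}.$$

Also $\|\Pi'\Pi_T\|^2\le\sum_{y\in T}\|\Pi'\Pi_y\Pi'\|\le2^{s-j}$.

In either case $j\le s+\log(128/\beta)$. By Eq. (1), $\operatorname{dist}(H,V)\le r$ for a known integer $r=O(s/\tau^6)$. Enlarge the constant so that $r\ge t+\log(2/\beta)$ and $e^{-r}\le\delta/4$.

*Step 2: a window.* Put $\eta=\varepsilon\beta/2$ and $M=\lceil8r/\eta\rceil$. Choose $C_0\ge64$ large enough that $R\ge2M$. Let $U$ be spanned by $H$ and $M$ Bell difference samples.

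By Lemma III.1, $Q(V\setminus U)\le\eta$, except with probability $\delta/4$. Lemma VI.2(b) then gives $S\subseteq U$. Thus $K=C(U)$ lies in $V$. Set $U'=U+K$. Since $\dim U\le n+M$,

$$\dim(V/K)\le t+M\le R,\qquad\dim\big((U'+V)/V\big)\le r+M\le R-1.\tag{7}$$

*Step 3: optimization.* Put $c=\beta/(4R)$, so that $8g=c/2$. Draw $M'=O((n^2+\log(1/\delta))/c^2)$ further samples, with empirical distribution $\hat Q$. There are at most $2^{4n^2}$ subspaces. By Hoeffding's inequality, $|\hat Q(X)-Q(X)|\le c/8$ for all of them, except with probability $\delta/4$.

Let $X$ maximize

$$\Phi(X)=\hat Q(X)-c\dim(X/K)\quad\text{over }K\subseteq X\subseteq U',$$

and output $\tilde S=C(X)$.

To compute $X$, consider sets $J$ of indices of samples that lie in $U'$. The function

$$c\cdot\operatorname{rank}(J\bmod K)-|J|/M'$$

is submodular, so it can be minimized in polynomial time [13]. Its negative is at most $\Phi(K+\operatorname{span}J)$. Conversely, if $J$ indexes all the samples in a feasible subspace, its negative is at least the value of $\Phi$ on that subspace. A minimizing $J$ therefore gives a maximizer $K+\operatorname{span}J$. Hardt and Moitra [10] use matroid methods for subspace recovery in a related way.

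*Step 4: the optimum lies in $V$.* Suppose $j'=\dim(X/(X\cap V))\ge1$. The subspace $X\cap V$ is feasible. By Eq. (7) and Lemma VI.2(a),

$$\Phi(X)-\Phi(X\cap V)\le cj'/2+c/4-cj'<0,$$

a contradiction. So $X\subseteq V$, which means $S\subseteq\tilde S$.

*Step 5: little mass is lost.* Comparing $X$ with the feasible subspace $V\cap U'$ gives

$$Q(X)\ge Q(V)-\eta-c/4-c\dim(V/X).\tag{8}$$

By Eq. (7), $c\dim(V/X)\le\beta/4$, so $Q(X)\ge\beta/2$. Since $Q\le2^{-n}$ pointwise, $\dim X\ge n-\log(2/\beta)$. Therefore $\dim(V/X)\le t+\log(2/\beta)\le r$.

Substitute this into Eq. (8) and use $cr\le\eta/64$. We obtain

$$Q(V\setminus X)\le2\eta=\varepsilon\beta.$$

Lemma VI.2(b) now gives $S\subseteq X$, that is, $\tilde S\subseteq V$.

*Step 6: accuracy.* The event $b\in V\setminus X$ is determined by the observables $\sigma_x^{\otimes4}$ with $x\in\tilde S$. These commute with $\Pi_0^{\otimes4}$, because $\tilde S\subseteq V$. Writing $Q_0$ for the Bell difference law of $\rho_0$, we get

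$$Q(V\setminus X)\ge\mu(0)^4\,Q_0(V\setminus X).$$

Since $Q_0(V)=1$, it follows that

$$Q_0(C(\tilde S))\ge1-\varepsilon.\tag{9}$$

Every $x\in\tilde S$ thus has $\operatorname{tr}(\rho_0\sigma_x)^4\ge1-2\varepsilon\ge1/2$. The squared expectations of two anticommuting Paulis sum to at most one, so $\tilde S$ is commuting. Eq. (3), applied to $\rho_0$, gives $w_{\rho_0}(\tilde S)\ge1-\varepsilon$. ∎

## VII. Guarantees for Specific Noise Models

In this section $\rho=\mathcal E(\psi)$ for a pure state $\psi$ of nullity at most $t$, and $S=\mathrm{Stab}(\psi)$.

### A. Pauli and Depolarizing Noise

Ref. [1] asks for a commuting $\tilde S\supseteq S$ with small purity loss,

$$\Delta\gamma(\tilde S)=2^{-n}\sum_{x\notin C(\tilde S)}\operatorname{tr}(\rho\sigma_x)^2.$$

**Corollary VII.1.** *Let $\mathcal E$ be a Pauli channel of total error probability at most $\lambda<1$, and put $\tau=1-\lambda$. If the spread condition of Theorem VI.1 holds, its output satisfies $S\subseteq\tilde S$, $w_\psi(\tilde S)\ge1-\varepsilon$ and $\Delta\gamma(\tilde S)\le2\varepsilon$ with probability at least $1-\delta$.*

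*For global depolarizing noise of strength $\lambda$, the spread condition holds whenever*

$$t+\log(2/\tau\delta)\le c_0\,\varepsilon\,\tau^{10}\,n,$$

*where $c_0>0$ is universal and $s$ is taken to be the left-hand side.*

*Proof.* The state $\rho$ commutes with $S$, so the uniqueness condition holds. Both $\rho$ and $\rho_0$ are mixtures of Pauli conjugates of $\psi$. Their Pauli expectations are therefore no larger in magnitude than those of $\psi$.

By Eq. (2), Eq. (9) also holds for $\psi$, and so $w_\psi(\tilde S)\ge1-\varepsilon$. The purity loss of $\rho$ is at most that of $\psi$. The latter is one minus the sum of its squared syndrome probabilities, which is at most $2\varepsilon$.

For depolarizing noise, $\mu(D\setminus\{0\})\le2^{R+t-n}$ when $\dim D\le R$. The hypothesis gives $t\le R\le n/4$. Hence this mass is at most $2^{-2R}\le R^{-2}\le g$. ∎

### B. Independent Faults

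Spread can be checked one fault at a time.

**Lemma VII.2.** *Let $Y_1,\dots,Y_N$ be independent syndromes, each nonzero with probability at most $1/2$. Suppose that*

$$\sum_i\Pr[Y_i\in D\setminus\{0\}]\le p\dim D\quad\text{whenever }\dim D\le R+1.$$

*Then the law of $Y=\sum_iY_i$ is $(4p,R)$-spread.*

*Proof.* Independence gives $\Pr[Y-Y_i=y]\le2\Pr[Y=y]$. If $Y\in D\setminus\{0\}$, some nonzero $Y_i$ lies in $D+\langle Y-Y_i\rangle$. Thus, for $1\le\dim D\le R$,

$$\Pr[Y\in D\setminus\{0\}]\le2\sum_y\Pr[Y=y]\sum_i\Pr\big[Y_i\in(D+\langle y\rangle)\setminus\{0\}\big]\le4p\dim D.\qquad∎$$

### C. Arbitrary Single-Qubit Channels

**Corollary VII.3.** *Fix $a,\alpha>0$. There is $c_1>0$ such that the following holds for all large $n$. Suppose that:*

- *every nonidentity Pauli of weight at most $\alpha n$ anticommutes with some element of $S$;*
- *$\mathcal E$ is a product of unknown single-qubit channels, each with entanglement infidelity at most $a/n$;*
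- *$\varepsilon,\delta\in(0,1)$ and $t+\log(n/\delta)\le c_1\varepsilon n$.*

*Then Bell samples and $\mathrm{poly}(n)$ time suffice to find, with probability at least $1-\delta$, a commuting $\tilde S\supseteq S$ with $w_\psi(\tilde S)\ge1-\varepsilon$.*

The channels may include amplitude damping and coherent rotations about unknown axes. The fidelity may be as small as about $e^{-a}$.

For $t\le n/2$, a uniformly random Clifford encoding meets the first hypothesis with $\alpha=0.05$, except with exponentially small probability. This follows by a union bound, since each nonidentity Pauli goes undetected with probability at most $2^{t-n}$.

*Proof.* Put $p=a/n$. Expanding each Stinespring isometry in Paulis gives a purification of $\rho$,

$$|\Psi\rangle=\sum_e\sigma_e|\psi\rangle\otimes|v_e\rangle.$$

The numbers $\|v_e\|^2$ form a product distribution in which each qubit has an error with probability at most $p$. Let $\tilde\mu$ be the law of the syndrome of $e$ under this distribution.

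The terms of weight above $\alpha n/2$ have total norm at most $4^np^{\alpha n/4}\le2^{-n}$. The remaining terms have distinct syndromes, so they do not interfere in a syndrome measurement. Hence $\mu$ is within $O(2^{-n})$ of $\tilde\mu$ in total variation. In particular, $\mu(0)\ge\tau:=e^{-a}/2$. Only $e=0$ among these terms has syndrome zero, so $\rho_0$ is within $O(2^{-n})$ of $\psi$.

Single-qubit errors on at most $\alpha n$ distinct qubits have linearly independent syndromes. A subspace of dimension $j\le\alpha n-1$ thus contains single-qubit error syndromes from at most $j$ qubits. By Lemma VII.2, $\tilde\mu$ is $(4p,\alpha n-2)$-spread. It follows that $\mu$ is $(5p,\alpha n-2)$-spread.

By Markov's inequality, errors of weight at most $256a/\tau^4$ carry all but $\tau^4/256$ of the product distribution. There are $n^{O(1)}$ of them. The uniqueness condition therefore holds with $s=t+O(\log(n/\delta))$.

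Apply Theorem VI.1 with accuracy $\varepsilon/4$. Here $R=O(c_1n)$. For small $c_1$ we have $R\le\alpha n-2$ and $5p\le\tau^4/(64R)$, as required. ∎

## VIII. Limits of the Guarantees

Both restrictions in our theorems reflect computational barriers. The reductions below adapt known connections of subspace recovery to learning parity with noise (LPN) [5, 9] and to small-set expansion [10]. They apply to arbitrary quantum measurements.

The Small-Set Expansion Hypothesis [14] states that for every $\eta>0$ there is $\xi>0$ for which the following is NP-hard. Given a regular graph on $n$ vertices, decide whether some set of $\xi n$ vertices has expansion at most $\eta$, or every such set has expansion at least $1-\eta$.

**Proposition VIII.1.**

*(a) Fix $\gamma\in(0,1)$. If Theorem VI.1 held with $g=t^{\gamma-1}$ at constant $\tau,\varepsilon,\delta$, then LPN in dimension $t$ with noise rate $t^{\gamma-1}$ would be solvable in quantum polynomial time.*

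*(b) Suppose there is a constant $\Gamma\ge1$ such that, for every fixed $\tau$, a quantum polynomial-time algorithm finds a code of nullity at most $\Gamma(t+1)$ and weight at least $\tau/2$ whenever $\mathrm{OPT}_t\ge\tau$. Then the Small-Set Expansion Hypothesis implies $\mathsf{NP}\subseteq\mathsf{BQP}$.*

*Proof.* (a) Write each LPN sample as a computational basis state on $t+1$ qubits. The resulting mixed state commutes with the $Z$-type Pauli that encodes the secret. Its nonzero syndrome has probability equal to the noise rate. The state $\rho_0$ is maximally mixed on the code, so the only valid output is $\tilde S=S$, which reveals the secret.

(b) Fix $\eta<1/(80\Gamma^2)$, and set $t=\xi n$ and $\tau=\xi/2$. Let $\rho$ be the uniform mixture of the basis states that indicate the endpoints of an edge. A set of small expansion gives $\mathrm{OPT}_t\ge\tau$.

Conversely, suppose a code of nullity $k\le\Gamma(t+1)$ has weight at least $\tau/4$. The diagonal of its projector equals $2^{-j}$ on an affine space of dimension $k+j$, for some $j$, and vanishes elsewhere. So $j\le\log(4/\tau)$, and a $\tau/4$ fraction of the edges lie in that space.

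These edges touch at most $2(k+j+1)\le3\Gamma\xi n$ vertices, for large $n$. Pad this set to size $\xi n$ if necessary, and choose a random subset of that size. In expectation it contains at least a fraction $\tau/(40\Gamma^2)>\eta\xi$ of all edges. This is impossible if all such sets have expansion at least $1-\eta$. Estimating the weight of the output therefore distinguishes the two cases. ∎

## IX. Conclusion and Outlook

At constant fidelity, finding a Clifford frame does not require the exponential cost of describing the state inside it. Under arbitrary noise, polynomial time suffices once we allow a constant factor more logical qubits at fixed accuracy. Under spread noise and the uniqueness condition, every stabilizer is recovered from Bell samples, even when the errors are coherent. In particular, for $t$ up to a small multiple of $\varepsilon n$, the depolarizing threshold $0.159$ is not a barrier to polynomial time.

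Several questions remain. Our running time is quasipolynomial when $\tau$ is inverse polynomial, and we do not know whether this is necessary. Smoothing uses $O(t/\tau^4)$ dimensions, so recovery for all $t\le(1-\Omega(1))n$ would need another idea. Finally, Lemma VII.2 reduces the spread of independent Pauli faults in a Clifford circuit to a count of single-fault syndromes. We have not carried out this count for shallow random circuits. Doing so would connect the present guarantees to the gate-noise simulations of Ref. [1].
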